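\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\A}{\mathbf{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathfrak{S}}
\DeclareMathOperator{\cuts}{cuts}
\DeclareMathOperator{\pr}{pr}

\begin{document}

\title{Cutting a Cake Fairly \\ for Groups of Prescribed Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Segal-Halevi and Suksompong showed that players can be split into $m$ groups of any given sizes, and a cake into $m$ intervals, so that nobody envies another group. Suppose that the players come in $t\geq 2$ types, and that each of $m\geq 2$ groups must contain a given number of players of each type. For continuous monotone utilities, we determine when the number of cuts needed for envy-freeness stays bounded as these quotas grow in proportion. This happens if and only if every type is spread equally over the groups and either $m$ is a prime power, or $t=2$ and $m$ is twice a prime power. In all other cases there is no bound, even for additive utilities.
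\end{abstract}

\section{Introduction.}

A dance school has a single hall, in which several classes will rehearse on the day before a performance. The dancers disagree about which hours are the most convenient. The director may form the classes as she likes, provided that the leaders are spread equally over the classes, and so are the followers. She wants a timetable in which no dancer would rather have the hours of another class. A class may use the hall more than once during the day, but each changeover is a nuisance. Can she manage with a number of changeovers that does not depend on how many dancers enroll?

We show that the answer depends on the arithmetic of the number of classes. Assume that preferences are continuous and that extra time never hurts. With seven classes, twelve changeovers are always enough. With six classes, twelve may be too few, but seventeen are enough. Some bound exists for every number of classes up to eleven. With twelve classes there is no bound at all, even if every dancer simply adds up the values of the minutes received. If the musicians also have opinions and must be spread equally, then the bound disappears already for six classes. Our main theorem decides whether a bound exists for every rule that fixes how each type of participant is distributed over the groups.

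\section{Cakes and Necklaces.}

The \emph{cake} is the interval $(0,1]$. A \emph{piece} $B$ is a finite, possibly empty, union of intervals $(a,b]$, and $|B|$ denotes its length. An \emph{$m$-partition} $\A=(A_1,\dots,A_m)$ consists of disjoint pieces that cover the cake, and its \emph{cuts} are the points at which two different pieces meet. Throughout, $m\geq2$ and $[m]=\{1,\dots,m\}$.

Each player $i$ has a real-valued utility function $v_i$ on pieces, about which we assume the following.
\begin{enumerate}
\item \emph{Continuity.} The function $v_i$ is continuous for the distance $|B\triangle B'|$.
\item \emph{Monotonicity.} If $B\subseteq B'$, then $v_i(B)\leq v_i(B')$.
\end{enumerate}
A utility is \emph{additive} if it is the integral of a nonnegative density. Player $i$ \emph{prefers} piece $j$ of $\A$ if $v_i(A_j)\geq v_i(A_\ell)$ for all $\ell$. An \emph{assignment} is an $m$-partition together with a division of the players into $m$ groups. It is \emph{envy-free} if, for every $j$, all members of group $j$ prefer piece $j$.

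Two known theorems answer special cases of the director's question. The first applies when the roles of the dancers are ignored. Segal-Halevi and Suksompong derived it from the classical case of singleton groups \cite{Stromquist,Su,Woodall}; we state it only for preferences given by utilities.

\begin{theorem}[\cite{SS21}]\label{thm:groups}
Let $k_1,\dots,k_m$ be positive integers. Suppose that $k_1+\dots+k_m$ players have continuous utilities and value every nonempty piece above the empty one. Then there is an envy-free assignment in which every piece is an interval and group $j$ has $k_j$ members.
\end{theorem}

The second, Alon's necklace splitting theorem, applies when all dancers in the same role have the same additive utility.

\begin{theorem}[\cite{Alon}]\label{thm:alon}
For any $t$ additive utilities, there is an $m$-partition with at most $t(m-1)$ cuts such that each of the utilities takes the same value on all $m$ pieces.
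\end{theorem}

Both theorems hold for every $m$, and neither bound involves the number of dancers. By contrast, when the groups are fixed beforehand, the number of cuts may have to grow linearly with the number of players \cite{SN19}.

\section{Our Result.}

Suppose that each player belongs to one of $t$ \emph{types}. Types place no restriction on utilities. A \emph{composition} is a $t\times m$ matrix $K=(k_{sj})$ of nonnegative integers with no zero row or column. An assignment \emph{has composition $K$} if group $j$ contains exactly $k_{sj}$ players of type $s$. We call $K$ \emph{even} if each of its rows is constant. A matrix with one row gives the setting of Theorem~\ref{thm:groups}, a diagonal matrix describes fixed groups, and the dance school has an even matrix with two rows.

Let $\cuts(K)$ be the least $c$ with the following property: for every positive integer $r$, and every population with $r\sum_j k_{sj}$ players of each type $s$, some envy-free assignment has composition $rK$ and at most $c$ cuts. If there is no such $c$, let $\cuts(K)=\infty$.

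Theorems~\ref{thm:groups} and~\ref{thm:alon} suggest that $t(m-1)$ cuts should suffice for every even composition, at least for additive utilities. One could try to follow Alon, who first treats a prime number of pieces and then subdivides. To form six groups, we would form two and split each into three. However, a player who prefers the first half of the cake may see it divided into three equal parts, while a single part of the second half holds nearly all of that half's value. That player ends up envious. The following theorem shows that the suggested statement is false, and what replaces it.

\begin{theorem}\label{thm:main}
Let $K$ be a composition with $t$ types and $m\geq 2$ groups. For players with continuous monotone utilities, the following hold.
\begin{enumerate}
\item[(a)] If $t=1$, then $\cuts(K)=m-1$.
\item[(b)] If $K$ is even and $m$ is a prime power, then $\cuts(K)=t(m-1)$.
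\item[(c)] If $K$ is even, $t=2$, and $m=2p^a$ with $p$ an odd prime and $a\geq1$, then $3m-5\leq\cuts(K)\leq 4m-7$.
\item[(d)] In every other case, $\cuts(K)=\infty$.
\end{enumerate}
All four statements remain true if only additive utilities with positive, piecewise constant densities are allowed.
\end{theorem}

Let us relate this to earlier work. Part (a) is essentially Theorem~\ref{thm:groups}, and part (b) follows by an established method. For a prime-power number of pieces, Joji\'c, Panina, and \v{Z}ivaljevi\'c \cite{JPZ} replaced one of the measures in Theorem~\ref{thm:alon} by individual preferences. Under the same hypothesis, Sober\'on and Yu \cite{SY} found convex partitions of $\R^d$ that are envy-free for several sets of players at once. They noted the failure of subdivision, and conjectured that in their setting the hypothesis is unnecessary. Our contribution lies in parts (c) and (d).

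Envy-free division is known to fail outside prime powers in some models \cite{AKar,AKud}. Those examples use a fixed number of connected or convex pieces, and they read the preferences directly off a topological map, so that a player's choice may depend on the whole partition in an arbitrary way. We use such maps as well, taking them from \cite{AKS,AKud}. The task is to make additive players reproduce them, on all partitions into pieces of equal length with up to any given number of cuts. Theorem~\ref{thm:imitate} below does this.

We need some notation. Let $\mathcal P_c$ be the space of $m$-partitions with at most $c$ cuts, with the metric $\sum_j|A_j\triangle A'_j|$. Let $J_c$ be the join of $c+1$ copies of $[m]$. A point of $J_c$ lists $c+1$ nonnegative lengths with sum $1$ and gives each positive length an owner in $[m]$. Laying these lengths out from left to right defines a continuous surjection $J_c\to\mathcal P_c$. Hence $\mathcal P_c$ is compact and is a quotient of $J_c$. Recall that $J_c$ is $(c-1)$-connected. Finally, let
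\[
W=\Big\{w\in\R^m:\sum_j w_j=0\Big\}.
\]
The symmetric group $\Sym_m$ acts on $J_c$, $\mathcal P_c$, and $W$ by renaming the groups. A map is \emph{equivariant} if it is continuous and commutes with the action under consideration.

\subsection*{Finding an assignment.}

We first replace each player's choice by a continuous fractional choice. Averaging such choices and then rounding goes back to Gale \cite{Gale}, and was applied to groups by Igarashi and Meunier \cite{IM}. Let $N_s$ be the set of players of type $s$. For $\beta>0$, put
\[
z^\beta_{ij}(\A)=\frac{\exp(\beta v_i(A_j))}{\sum_\ell \exp(\beta v_i(A_\ell))},
\qquad
D^\beta_s(\A)=\Big(\frac1{|N_s|}\sum_{i\in N_s}z^\beta_{ij}(\A)-\frac1m\Big)_{j\in[m]}.
\]
Each $D^\beta_s:\mathcal P_c\to W$ is equivariant.

\begin{lemma}\label{lem:round}
Suppose that $m$ divides every $|N_s|$, and that there are partitions $\A^1,\A^2,\ldots\in\mathcal P_c$ with $D^\beta_s(\A^\beta)\to0$ for all $s$ as $\beta\to\infty$. Then some envy-free assignment with at most $c$ cuts spreads every type equally over the groups.
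\end{lemma}

\begin{proof}
Pass to a subsequence along which $\A^\beta\to\A$ and $z^\beta_{ij}(\A^\beta)\to z_{ij}$ for all $i,j$. By continuity of the utilities, $z_{ij}=0$ unless player $i$ prefers piece $j$ of $\A$. For each $s$, the nonnegative matrix $(z_{ij})_{i\in N_s,\,j\in[m]}$ has row sums $1$ and integer column sums $|N_s|/m$. By integrality of bipartite flows, some $0$--$1$ matrix supported on its positive entries has the same sums. These matrices define the groups.
\end{proof}

When $m$ is twice a prime power, we need the following Borsuk--Ulam type lemma. Avvakumov and Kudrya conjectured that a result of this kind holds \cite[Question 1.6]{AKud}; we prove the form that we use.

\begin{lemma}\label{lem:bu}
Let $P=(\mathbb Z_p)^a$ with $p$ an odd prime, let $G=P\times\{\pm1\}$, and let $\tau=(0,-1)\in G$. Let $U$ be a real representation of $G$ of dimension $u\geq1$ in which $P$ fixes no nonzero vector and $\tau$ preserves orientation. Let $J$ be the join of $2u+1$ copies of $G$. Suppose that $g:J\to U$ is $G$-equivariant, and that $h:J\to\R$ is continuous and $P$-invariant with $h(\tau x)=-h(x)$. Then $g$ and $h$ have a common zero.
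\end{lemma}

\begin{proof}
We use cohomology with coefficients in $\mathbb F_p$. Let $M=J/P$. The vector bundle $(J\times U)/P$ over $M$ is oriented, because $P$ has odd order. Let $e\in H^u(M)$ be its Euler class. Since $J$ is $(2u-1)$-connected, the classifying map $\kappa:M\to BP$ induces an isomorphism on $H^u$ and an injection on $H^{2u}$. This has two consequences.

First, $e^2\neq0$. Indeed, as a representation of $P$, the space $U$ is a sum of nontrivial complex characters. Its Euler class in $H^*(BP)$ is therefore a product of nonzero linear forms in the polynomial subring generated by the first Chern classes, and so has nonzero square.

Second, $\tau$ acts trivially on $H^u(M)$. Indeed, $\tau:J\to J$ commutes with $P$, so $\kappa\tau$ and $\kappa$ classify the same principal $P$-bundle and are homotopic.

The map $g$ defines a section of our vector bundle; let $Z\subseteq M$ be its zero set. Pulling back the Thom class along this section gives a class $\bar e\in H^u(M,M\setminus Z)$ whose image in $H^u(M)$ is $e$. The bundle map $[x,y]\mapsto[\tau x,\tau y]$ preserves the orientation and commutes with the section, so $\tau^*\bar e=\bar e$.

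Suppose that $h$ has no zero on $Z$. According to the sign of $h$, the set $Z$ splits into disjoint closed sets $Z_+$ and $Z_-$, which $\tau$ exchanges. The open sets $O_\pm=M\setminus Z_\pm$ cover $M$, so the relative Mayer--Vietoris sequence gives
\[
H^u(M,M\setminus Z)\cong H^u(M,O_+)\oplus H^u(M,O_-).
\]
Write $\bar e=\bar e_++\bar e_-$ accordingly, and let $e_\pm$ be the image of $\bar e_\pm$ in $H^u(M)$. By uniqueness of the decomposition, $\tau^*\bar e_+=\bar e_-$. Hence $e_-=\tau^*e_+=e_+$, and $e^2=4e_+e_-$. But $e_+e_-$ is the image of a class in $H^{2u}(M,O_+\cup O_-)=0$. This contradicts $e^2\neq0$.
\end{proof}

The lemma can handle one sign-changing function $h$, whereas two types give rise to two such functions. We remove one of them with a moving knife.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
(a) Apply Theorem~\ref{thm:groups} to the utilities $v_i(B)+\varepsilon|B|$. Let $\varepsilon\to0$ along a sequence for which the groups are constant and the partitions converge.

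(b) Identify $[m]$ with $P=(\mathbb Z_p)^a$, acting on itself by translation. By a theorem of \"Ozaydin \cite{Ozaydin} and Volovikov \cite{Volovikov}, every $P$-equivariant map from $J_u$ to a $u$-dimensional real representation without nonzero fixed vectors has a zero. For each $\beta$, apply this with $u=t(m-1)$ to the map $J_u\to W^t$ given by $(D^\beta_1,\dots,D^\beta_t)$. Then use Lemma~\ref{lem:round}.

(c) Identify $[m]$ with $G=P\times\{\pm1\}$, acting on itself by translation. Call an index \emph{positive} or \emph{negative} according to its second coordinate. For $w\in W$, let $\sigma(w)$ be the sum of the coordinates with positive index minus the sum of the others. Let $V=\ker\sigma$, and let $\pr:W\to V$ be the orthogonal projection. Then $V$ is a representation of $G$ of dimension $m-2$ in which $P$ fixes no nonzero vector.

For $x\in J_{4m-8}$ and $\theta\in[-1,1]$, define $\A(x,\theta)\in\mathcal P_{4m-7}$ as follows. Start with the partition given by $x$, and on $(0,|\theta|]$ replace the second coordinate of every owner by the sign of $\theta$. This partition depends continuously on $(x,\theta)$. The construction commutes with $P$, and $\A(\tau x,-\theta)=\tau\A(x,\theta)$. As $\theta$ increases, positive pieces can only grow and negative pieces can only shrink. The positive pieces are empty at $\theta=-1$, and the negative ones at $\theta=1$.

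Fix $\beta$. By monotonicity of the utilities, the continuous function
\[
\Psi(x,\theta)=\sigma\big(D^\beta_1(\A(x,\theta))\big)+\theta/\beta
\]
is strictly increasing in $\theta$, negative at $\theta=-1$, and positive at $\theta=1$. Let $\theta(x)$ be its unique zero. The function $\theta(x)$ is bounded and has a closed graph, so it is continuous. By uniqueness it is $P$-invariant and satisfies $\theta(\tau x)=-\theta(x)$. Thus $\widehat\A(x)=\A(x,\theta(x))$ is $G$-equivariant.

Apply Lemma~\ref{lem:bu} with $U=V\oplus V$ and
\[
g=\big(\pr D^\beta_1(\widehat\A),\ \pr D^\beta_2(\widehat\A)\big),
\qquad h=\sigma\big(D^\beta_2(\widehat\A)\big).
\]
Here $2u=4m-8$, and $\tau$ preserves orientation because its determinant on $U$ is a square. We obtain a partition $\A^\beta\in\mathcal P_{4m-7}$ at which $D^\beta_2=0$, $\pr D^\beta_1=0$, and $|\sigma(D^\beta_1)|\leq1/\beta$. Lemma~\ref{lem:round} completes the proof.
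\end{proof}

\subsection*{What additive players can imitate.}

For $c\geq m-1$, let $X_c\subseteq\mathcal P_c$ consist of the partitions whose pieces all have length $1/m$. This is a compact metric space on which $\Sym_m$ acts freely. The next theorem says that on $X_c$, up to scaling and a small error, the excess demand of additive players can be any equivariant map. It resembles the Sonnenschein--Mantel--Debreu theorem on excess demand in markets (see \cite{Debreu}).

\begin{theorem}\label{thm:imitate}
Let $c\geq m-1$, let $f:X_c\to W$ be $\Sym_m$-equivariant, and let $\varepsilon>0$. There is a $\delta>0$ such that, for all sufficiently large $n$, there are $n$ additive players with positive, piecewise constant densities and the following property. Whenever each of them picks a preferred piece of a partition $\A\in X_c$, the fraction $q_j$ who pick piece $j$ satisfies
\[
\Big|q_j-\frac1m-\delta f_j(\A)\Big|\leq\varepsilon\delta\qquad\text{for all }j\in[m].
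\]
\end{theorem}

We will start from a population whose utilities are small Brownian perturbations of length. Such a population splits equally on every partition in $X_c$, and we will tilt its distribution. A finite lemma supplies enough ways to tilt.

For $x\in\R^m$, let $\chi(x)\in W$ be the uniform probability vector on the indices that maximize $x_j$, minus $(1/m,\dots,1/m)$. If $j$ is the only maximizer and $w\in W$, then $\langle\chi(x),w\rangle=w_j$. For a finite set $S$, a vector $y\in\R^S$, and $B\subseteq S$, write $y(B)=\sum_{b\in B}y_b$. Call $y$ \emph{generic} if $y(B)\neq y(B')$ for all disjoint nonempty $B,B'\subseteq S$. Let $\mathcal Q$ be the set of ordered partitions $Q=(Q_1,\dots,Q_m)$ of $S$ into nonempty blocks, and write $y(Q)=(y(Q_1),\dots,y(Q_m))$.

\begin{lemma}\label{lem:finite}
Let vectors $w_Q\in W$, for $Q\in\mathcal Q$, satisfy $w_{\pi Q}=\pi w_Q$ for all $\pi\in\Sym_m$. If
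\[
\sum_{Q\in\mathcal Q}\langle\chi(y(Q)),w_Q\rangle=0
\]
for every generic $y$, then every $w_Q$ is zero.
\end{lemma}

\begin{proof}
Fix $Q$, and let $L$ be the affine space of vectors $y$ with $y(Q_j)=-1$ for all $j$. For disjoint sets $B$ and $B'$, the function $y(B)-y(B')$ is constant on $L$ only if both sets are unions of blocks of $Q$. We can therefore choose $y^0\in L$ so that $y^0(B)\neq y^0(B')$ for all other disjoint pairs.

Suppose that two blocks of some $Q'\in\mathcal Q$ tie for the largest value under $y^0$. They are nonempty unions of blocks of $Q$, so that value is at most $-1$. The $m$ values sum to $-m$, so all of them equal $-1$. Every block of $Q'$ thus takes part in a tie and is a union of blocks of $Q$. Hence $Q'$ is a reordering of $Q$.

It follows that, near $y^0$, all terms of the sum are constant except for those of the $m!$ reorderings of $Q$. Each of these equals $\langle\chi(y(Q)),w_Q\rangle$. For every $j$ there are generic vectors arbitrarily close to $y^0$ for which $Q_j$ has the largest value. So all coordinates of $w_Q$ are equal, and since $w_Q\in W$, they vanish.
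\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:imitate}]
Write $X=X_c$. For a function $F$ on $[0,1]$ and a piece $B$, let $F(B)$ be the sum of $F(b)-F(a)$ over the intervals $(a,b]$ of $B$. Put $F(\A)=(F(A_1),\dots,F(A_m))$. Let $C$ be the space of continuous functions with $F(0)=0$, with the supremum norm. The map $(F,\A)\mapsto F(\A)$ is continuous on $C\times X$: it is continuous in $\A$, as one sees on $J_c$, and uniformly Lipschitz in $F$.

Let $\gamma$ be Wiener measure on $C$. We use two of its properties. Every nonempty open set has positive measure, and for each $\A\in X$ the values $F(A_1),\dots,F(A_m)$ are independent normal variables with mean $0$ and variance $1/m$. For a bounded Borel function $\phi:C\to\R$, define
\[
(T\phi)(\A)=\int_C\phi(F)\,\chi(F(\A))\,d\gamma(F).
\]
Ties have probability zero at each $\A$, so $T\phi:X\to W$ is continuous by bounded convergence. It is equivariant, and $T1=0$ by symmetry.

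\medskip
\emph{Step 1: $f$ is a uniform limit of maps $T\phi$.}
We argue by duality, as in Cybenko's approximation theorem \cite{Cybenko}. If the claim fails, the Hahn--Banach and Riesz theorems give a finite $W$-valued Borel measure $\nu$ on $X$ with
\[
\int\langle T\phi,d\nu\rangle=0\quad\text{for all }\phi,
\qquad\text{but}\qquad\int\langle f,d\nu\rangle\neq0.
\]
Replacing $\nu(Y)$ by the average of $\pi^{-1}\nu(\pi Y)$ over $\pi\in\Sym_m$ does not change the integral of any equivariant map. So we may assume that $\nu(\pi Y)=\pi\nu(Y)$ for all Borel sets $Y$. Let
\[
\Phi(F)=\int_X\langle\chi(F(\A)),d\nu(\A)\rangle.
\]
Taking $\phi=\Phi$ and using Fubini's theorem gives $\int\Phi^2\,d\gamma=0$. Hence the zeros of $\Phi$ are dense in $C$.

Fix an integer $N\geq m(c+1)$, and let $S=\{1/N,2/N,\dots,1\}$. Every piece of every $\A\in X$ contains an interval $(a,b]$ of length at least $1/N$, and so meets $S$. Thus $\A$ induces a partition $\A\cap S\in\mathcal Q$. Let $X_Q=\{\A\in X:\A\cap S=Q\}$. These sets are Borel, because the indicator of $b\in A_j$ is the limit of $d\,|A_j\cap(b-1/d,b]|$ as $d\to\infty$.

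Given a generic $y\in\R^S$, consider the step function $F_y(x)=y(S\cap(0,x])$. It is a pointwise limit of functions in $C$, and hence of zeros $F_1,F_2,\ldots$ of $\Phi$. For \emph{every} $\A\in X$, the vectors $F_d(\A)$ converge to $F_y(\A)=y(\A\cap S)$, whose coordinates are distinct. Bounded convergence therefore gives
\[
0=\lim_{d\to\infty}\Phi(F_d)=\sum_{Q\in\mathcal Q}\langle\chi(y(Q)),\nu(X_Q)\rangle.
\]
By Lemma~\ref{lem:finite}, $\nu(X_Q)=0$ for every $Q$.

Two partitions in the same $X_Q$ agree on each interval $((\ell-1)/N,\ell/N]$ whose interior contains a cut of neither. So $X_Q$ has diameter at most $4c/N$. As $f$ is uniformly continuous, letting $N\to\infty$ expresses it as a uniform limit of functions that are constant on each $X_Q$. All of these have integral zero. Hence $\int\langle f,d\nu\rangle=0$, a contradiction.

\medskip
\emph{Step 2: tilting the distribution.}
Choose $\phi$ so that every coordinate of $T\phi-f$ is at most $\varepsilon/2$ in absolute value. Since $T1=0$, we may subtract a constant and assume that $\int\phi\,d\gamma=0$. Choose $\delta>0$ with $\delta|\phi|\leq1$. Then $\mu=(1+\delta\phi)\gamma$ is a probability measure. Under $\mu$, the probability that $j$ maximizes $F(A_j)$ is
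\[
p_j(\A)=\frac1m+\delta\,(T\phi)_j(\A).
\]

\emph{Step 3: passing to finitely many players.}
Let $\eta=\varepsilon\delta/(4m)$. For a closed set $Y\subseteq X$, let $R_j(Y)$ be the set of $F\in C$ such that $j$ maximizes $F(A_j)$ for at least one $\A\in Y$. It is closed because $Y$ is compact. As a closed ball $Y$ shrinks to its center $\A$, the sets $R_j(Y)$ decrease to $R_j(\{\A\})$, which has $\mu$-measure $p_j(\A)$. Since $p_j$ is continuous and $X$ is compact, we can cover $X$ by finitely many closed balls $Y_\ell$ such that
\[
\mu(R_j(Y_\ell))\leq p_j(\A)+\eta\qquad\text{for all $j$, all $\ell$, and all }\A\in Y_\ell.
\]

By the law of large numbers, for all large $n$ there are $F^1,\dots,F^n\in C$ of which a fraction at most $\mu(R_j(Y_\ell))+\eta$ lies in $R_j(Y_\ell)$, for all $j$ and $\ell$. These finitely many sets are closed, so a sufficiently small perturbation does not move any $F^i$ into a set that it avoided. We may thus assume that each $F^i$ is piecewise linear. Define
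\[
v_i(B)=|B|+\lambda F^i(B),
\]
where $\lambda>0$ is small enough that all the piecewise constant densities are positive.

On $X$ all pieces have the same length, so player $i$ prefers exactly the pieces that maximize $F^i(A_j)$. However ties are resolved, we get $q_j\leq p_j(\A)+2\eta$ for all $j$. The $q_j$ and the $p_j(\A)$ both sum to $1$, so $|q_j-p_j(\A)|\leq2m\eta=\varepsilon\delta/2$. Together with Step 2, this proves the theorem.
\end{proof}

\subsection*{Forcing many cuts.}

We now need maps for the players to imitate. Part (i) below is due to Avvakumov and Kudrya, and part (ii) to Avvakumov, Karasev, and Skopenkov. Both are stated for compact spaces in \cite[Theorems 1.1 and 1.2]{AKud}.

\begin{theorem}[\cite{AKS,AKud}]\label{thm:maps}
Let $\Sym_m$ act freely on a compact Hausdorff space $X$.
\begin{enumerate}
\item[(i)] If $m$ is neither a prime power nor twice a prime power, then some equivariant map $X\to W$ has no zero.
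\item[(ii)] If $m$ is not a prime power, then some equivariant map $X\to W\oplus W$ has no zero.
\end{enumerate}
\end{theorem}

The next lemma is used only for the lower bound in part (c). Its proof is \"Ozaydin's transfer argument \cite{Ozaydin}, carried out in stable cohomotopy.

\begin{lemma}\label{lem:lowdim}
If $m$ is not a prime power, then some equivariant map $X_{3m-6}\to W$ has no zero.
\end{lemma}

\begin{proof}
Let $X=X_{3m-6}$. The partitions in $X$ with exactly $c$ cuts and a given sequence of owners are parametrized by an open subset of an affine space of dimension $c+1-m\leq 2m-5$. Thus $X/\Sym_m$ is a countable union of compact sets of covering dimension at most $2m-5$, and by the sum theorem it has dimension at most $2m-5$. Cover it by finitely many open sets over which the covering $X\to X/\Sym_m$ is trivial, with no point in more than $2m-4$ of them. A partition of unity then maps $X$ equivariantly to the $(2m-5)$-skeleton $Y$ of a finite join of copies of $\Sym_m$. It suffices to find a nowhere-zero section of the bundle $\xi=(Y\times W)/\Sym_m$ over $M=Y/\Sym_m$.

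We use the following standard facts; see \cite[Part II]{CJ}. A real vector bundle of rank $d$ over a finite complex $M$ has a natural stable cohomotopy Euler class $e$, which lies in a module over the stable cohomotopy ring $\omega^0(M)$. This class vanishes if there is a nowhere-zero section, and the converse holds when $\dim M<2(d-1)$. The transfer of a finite covering $\rho$ of $M$ satisfies $\rho_*\rho^*e=\rho_*(1)\,e$, and $\rho_*(1)$ restricts at each point to the number of sheets. Finally, an element of $\omega^0(M)$ that restricts to $1$ at each point is invertible.

For $0<j<m$, let $\rho_j:Y/(\Sym_j\times\Sym_{m-j})\to M$ be the natural covering, which has $\binom mj$ sheets. The subgroup $\Sym_j\times\Sym_{m-j}$ fixes a nonzero vector of $W$, so $\rho_j^*\xi$ has a nowhere-zero section. Hence $(\rho_j)_*(1)$ annihilates the Euler class of $\xi$. Since $m$ is not a prime power, these binomial coefficients have greatest common divisor $1$, so an integer combination of the elements $(\rho_j)_*(1)$ is invertible. The Euler class is therefore zero. As $\xi$ has rank $m-1$ and $\dim M<2(m-2)$, the section exists.
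\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
All utilities below are additive, with positive, piecewise constant densities.

\emph{Parts (a) and (b).} Split the cake into $t$ intervals. Give all players of type $s$ the same utility, with total value $1$ and with value less than $1/m$ outside the $s$th interval. Every group contains a player of type $s$, so in an envy-free assignment every piece is worth $1/m$ to that type. All $m$ pieces must then meet the $s$th interval, which requires $m-1$ cuts in its interior.

\emph{Even compositions in parts (c) and (d).} In part (c), let $c=3m-6$. In part (d), let $c\geq m-1$ be arbitrary. We claim that some equivariant map
\[
(f^2,\dots,f^t):X_c\to W^{t-1}
\]
has no zero. In part (c), this is Lemma~\ref{lem:lowdim}. In part (d) with $t=2$, it is Theorem~\ref{thm:maps}(i). In part (d) with $t\geq3$, use Theorem~\ref{thm:maps}(ii) and set any remaining components to zero. By compactness, we can rescale the map so that at every $\A\in X_c$ some $|f^s_j(\A)|$ is at least $2$.

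Let $r$ be large. Let the players of type $1$ value each piece by its length. For $s\geq2$, obtain the players of type $s$ from Theorem~\ref{thm:imitate}, applied to $f^s$ with $\varepsilon=1$, and let $\delta_s$ be the resulting constant. Suppose that an envy-free assignment has composition $rK$ and at most $c$ cuts. Every group contains a player of type $1$, so its partition $\A$ lies in $X_c$. Choose $s$ and $j$ with $|f^s_j(\A)|\geq2$. The fraction of the players of type $s$ who are in group $j$ differs from $1/m$ by at least $\delta_s>0$. This contradicts the evenness of $K$.

\emph{Compositions with $t\geq2$ that are not even.} Let $n_s=\sum_jk_{sj}$ and $\alpha_{sj}=k_{sj}/n_s$. Split the cake into $r$ intervals of equal length. Say that type $s$ is \emph{scattered} if, for each of these intervals, $n_s$ of its $rn_s$ players have more than half of their total value in that interval.

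Consider an envy-free assignment with composition $rK$ and $c$ cuts, and let $b_j$ be the number of these intervals contained in $A_j$. A scattered player whose interval lies in $A_j$ must be in group $j$, and at most $c$ intervals are cut. Therefore $|A_j|$, and $\alpha_{sj}$ for every scattered type $s$, lie in $[b_j/r,(b_j+c)/r]$.

If $\alpha_{sj}\neq\alpha_{s'j}$ for some $s,s',j$, let all types be scattered. Then $c\geq r|\alpha_{sj}-\alpha_{s'j}|$. Otherwise all rows of $(\alpha_{sj})$ coincide, so all entries are positive and some $\alpha_{2j}$ differs from $1/m$. Let type $1$ value pieces by length, and let the other types be scattered. Then $|A_j|=1/m$, and $c\geq r|\alpha_{2j}-1/m|$. In both cases the bound tends to infinity with $r$.
\end{proof}

\section{Concluding Remarks.}

The counterexamples for even compositions involve very little disagreement. Since $\lambda$ in the proof of Theorem~\ref{thm:imitate} may be arbitrarily small, all densities can be as close to the uniform density as we wish. With two types, the players of one type are even identical. If the players of the other type were identical too, Theorem~\ref{thm:alon} would give a solution with $2(m-1)$ cuts. On the positive side, the proof of part (b) does not use monotonicity, and the proof of part (c) uses it for only one of the two types.

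When no bound exists, one may ask how fast the number of cuts grows. For additive utilities, applying Theorem~\ref{thm:alon} to all $n$ players shows that $n(m-1)$ cuts always suffice. For a fixed composition with $t\geq2$ that is not even, our lower bound is also linear in $n$. For the even compositions in part (d), the proof shows that the worst-case number of cuts tends to infinity with $r$, but it gives no rate. We do not know whether the growth is sublinear, even for two types and twelve groups.

Two further questions are left open. The first is the exact value in part (c), which for six classes of dancers lies between $13$ and $17$. The second concerns small groups, since our counterexamples need large populations: if utilities are additive and every group must contain exactly one player of each type, do $t(m-1)$ cuts suffice for every $m$?

\begin{thebibliography}{99}

\bibitem{Alon} Alon, N. (1987). Splitting necklaces. \emph{Adv. Math.} 63(3): 247--253.

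\bibitem{AKar} Avvakumov, S., Karasev, R. (2021). Envy-free division using mapping degree. \emph{Mathematika.} 67(1): 36--53.

\bibitem{AKS} Avvakumov, S., Karasev, R., Skopenkov, A. (2023). Stronger counterexamples to the topological Tverberg conjecture. \emph{Combinatorica.} 43. arXiv:1908.08731.

\bibitem{AKud} Avvakumov, S., Kudrya, S. (2021). Vanishing of all equivariant obstructions and the mapping degree. \emph{Discrete Comput. Geom.} 66. arXiv:1910.12628.

\bibitem{CJ} Crabb, M., James, I. (1998). \emph{Fibrewise Homotopy Theory.} London: Springer.

\bibitem{Cybenko} Cybenko, G. (1989). Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems.} 2(4): 303--314.

\bibitem{Debreu} Debreu, G. (1974). Excess demand functions. \emph{J. Math. Econom.} 1(1): 15--21.

\bibitem{Gale} Gale, D. (1984). Equilibrium in a discrete exchange economy with money. \emph{Internat. J. Game Theory.} 13(1): 61--64.

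\bibitem{IM} Igarashi, A., Meunier, F. (2021). Envy-free division of multi-layered cakes. arXiv:2106.02262.

\bibitem{JPZ} Joji\'c, D., Panina, G., \v{Z}ivaljevi\'c, R. (2021). Splitting necklaces, with constraints. \emph{SIAM J. Discrete Math.} 35(2). arXiv:1907.09740.

\bibitem{Ozaydin} \"Ozaydin, M. (1987). Equivariant maps for the symmetric group. Preprint, University of Wisconsin--Madison.

\bibitem{SN19} Segal-Halevi, E., Nitzan, S. (2019). Fair cake-cutting among families. \emph{Soc. Choice Welf.} 53(4): 709--740.

\bibitem{SS21} Segal-Halevi, E., Suksompong, W. (2021). How to cut a cake fairly: A generalization to groups. \emph{Amer. Math. Monthly.} 128(1): 79--83.

\bibitem{SY} Sober\'on, P., Yu, C. (2023). High-dimensional envy-free partitions. arXiv:2311.09905.

\bibitem{Stromquist} Stromquist, W. (1980). How to cut a cake fairly. \emph{Amer. Math. Monthly.} 87(8): 640--644.

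\bibitem{Su} Su, F. E. (1999). Rental harmony: Sperner's lemma in fair division. \emph{Amer. Math. Monthly.} 106(10): 930--942.

\bibitem{Volovikov} Volovikov, A. Yu. (1996). On a topological generalization of the Tverberg theorem. \emph{Math. Notes.} 59(3): 324--326.

\bibitem{Woodall} Woodall, D. R. (1980). Dividing a cake fairly. \emph{J. Math. Anal. Appl.} 78(1): 233--247.

\end{thebibliography}

\end{document}
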